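\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{A Short Proof that Gaussian Codebooks\\ Compress Unit Norm Vectors Optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client in distributed learning often has to describe a $d$-dimensional unit vector with far fewer than $d$ bits. The main theorem of Zhu, Ghosh and Mazumdar states that, with high probability, a random Gaussian codebook indexed by $O(d\delta)$ bits approximates every unit vector with squared error at most $1-\delta$. We give a short, self-contained proof that uses no net, no concentration inequality and no Gaussian tail estimate. One change of variables handles a fixed vector, and a union bound over the vertices of a polytope handles all vectors at once. The resulting bound holds in every dimension and for every $\delta\in(0,1)$. It implies the original theorem, including its explicit success probability, and it has the optimal leading constant at high distortion.
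\end{abstract}

\section{Introduction}

In federated learning, many clients repeatedly send high-dimensional gradients to a server, and bandwidth is scarce. The length of a gradient is a single number, so nearly all of the cost lies in its direction. This leads to a basic question: how many bits are needed to describe an arbitrary unit vector when a large error is tolerated? Two kinds of error guarantee are in common use.

\begin{definition}[Biased $\delta$-compressor]
Let $0<\delta<1$. A possibly randomized map $\Q:S^{d-1}\to\R^d$ is a $\delta$-compressor if $\E\|\Q(v)-v\|^2\le 1-\delta$ for every unit vector $v$.
\end{definition}

\begin{definition}[Unbiased $\omega$-compressor]
Let $\omega>1$. A randomized map $\Q:S^{d-1}\to\R^d$ is an unbiased $\omega$-compressor if $\E\,\Q(v)=v$ and $\E\|\Q(v)-v\|^2\le\omega-1$ for every unit vector $v$.
\end{definition}

High distortion means small $\delta$ or large $\omega$. Zhu, Ghosh and Mazumdar \cite{zgm} study this regime. Their main theorem \cite[Theorem 1]{zgm} concerns rounding to the nearest of $n=\exp(O(d\delta))$ independent $\mathcal N(0,\frac{\delta}{d}I_d)$ vectors. It states that this map is a $\delta$-compressor with probability at least an explicit $P_\delta=1-o(1)$. Our purpose is to give a simpler proof of that theorem.

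\textbf{Conventions:} Norms are Euclidean and $\log$ is the natural logarithm. A random codebook is drawn once and must then serve all unit vectors. In $O(\cdot)$ statements, $\delta$ is bounded away from $1$.

\subsection{Our contributions}

There are two things to prove: that a codeword has a fair chance of landing near a given vector, and that this suffices for the whole sphere. We simplify both steps.

\paragraph{One vector, without tail bounds}
The proof in \cite{zgm} subtracts a chi-squared tail bound from a Gaussian tail bound, and balances them with an auxiliary parameter $t$. In Lemma~\ref{lem:one}, an affine substitution gives an exact formula for the probability, and Jensen's inequality bounds it from below.

\paragraph{All vectors, without a net}
On the sphere, being far from a codeword is a \emph{linear} inequality. If some unit vector is far from all codewords, then the polytope cut out of a cube by these inequalities has a vertex of norm at least $1$. A vertex is determined by at most $d$ codewords, and all the others are independent of them. This proves Theorem~\ref{thm:main}, with no approximation error to track.

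\paragraph{The full statement}
Theorem~\ref{thm:zgm} is the theorem of \cite{zgm}, with the same codebook and the same $P_\delta$. It follows from Theorem~\ref{thm:main} by comparing two exponents. The optimal order for unbiased compressors follows as well (Section~\ref{sec:unbiased}).

Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering
\caption{Two analyses of the Gaussian codebook}
\label{tab}
\begin{tabular}{lll}
\hline
 & \cite[Appendix A]{zgm} & This paper\\
\hline
One vector & Chi-squared and Gaussian tail bounds & One substitution and Jensen's inequality\\
All vectors & $\epsilon$-net and a bound on its size & Vertices of a polytope\\
Range & $d$ large, $(2+t)^2\delta<t^2$ & All $d$, all $\delta\in(0,1)$\\
Main term of $\log n$ & $(1+t/2)^2\,d\delta/2$ & $\frac d2\log\frac1{1-\delta}$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Nets}
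The usual route from one vector to all vectors is to cover a net and then enlarge the balls; see \cite[Section 8]{bvr} for a recent streamlined instance. This is also the route of \cite{zgm}. There, however, the mesh of the net equals the target radius $\sqrt{1-\delta}$, so the triangle inequality only gives distance $2\sqrt{1-\delta}$ off the net. The standard repair takes a mesh of order $\delta$, bounds the size of the net by volumes, and redoes the one-vector estimate at a smaller radius. The repaired argument is the simplest earlier proof we know of, and we need none of these three steps.

The loss in the radius can also be avoided with the combinatorial $\epsilon$-net theorem \cite{hw}, as is done for random polytopes in \cite{pt}. That theorem in turn rests on VC dimension and symmetrization.

\subsection{Counting Active Constraints}
It is a classical idea to condition on the few samples that determine an object and then test the object on the remaining samples. This is the sample compression argument of Littlestone and Warmuth \cite{lw} and the support constraint argument of Calafiore and Campi \cite{cc}, and our union bound is an instance of it.

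The closest geometric uses are Gilbert's bound for random caps on $S^2$ \cite{gilbert} and the bound of B\"urgisser, Cucker and Lotz \cite{bcl} for equal caps in any dimension, which uses integral geometry. Hayakawa, Lyons and Oberhauser \cite[Proposition 10]{hlo} apply the idea to the distance from one point to a random convex hull. In the form used here it requires neither integration nor general position.

\subsection{Quantization and Rate-Distortion Theory}
The probability that a Gaussian codeword is close to a fixed vector is usually estimated by large deviation methods \cite{ztm,hop}. Our substitution is the standard exponential tilt of that theory, namely the Gaussian test channel. We claim neither the tilt nor the counting principle as new. Our contribution is the short proof obtained from elementary forms of the two.

For other codebooks the rate was known before \cite{zgm}. Kochol's explicit polytopes \cite{kochol} give the order $d\delta+\log d$ for small $\delta$. Albasyoni et al.\ \cite{ascr} obtain sharp bounds from sphere covering theorems, and Gandikota et al.\ \cite{vqsgd} treat the unbiased case. These results do not give the statement of \cite{zgm} about its particular codebook, and our proof does not use them.

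\section{Biased $\delta$-Compressors}

We first recall the lower bound, which shows when $O(d\delta)$ bits are possible at all. We then analyze the Gaussian codebook; that analysis does not depend on the lower bound.

\subsection{Lower Bound}

The following standard bound uses one fact: a cap $\{v\in S^{d-1}:\langle v,u\rangle\ge\epsilon\}$, with $\|u\|=1$ and $0\le\epsilon<1$, has normalized measure at most $e^{-d\epsilon^2/2}$ \cite{tkocz}.

\begin{proposition}
\label{prop:lb}
A $\delta$-compressor with $n$ possible outputs has $n\ge\max\{d,\,e^{d\delta/2}\}$.
\end{proposition}

\begin{proof}
Every unit vector $v$ has an output $c$ with $\|v-c\|^2\le1-\delta$. Expanding the square gives
\begin{align}
\label{eq:cap}
2\langle v,c\rangle\ \ge\ \delta+\|c\|^2\ \ge\ 2\sqrt\delta\,\|c\|.
\end{align}
In particular $\langle v,c\rangle>0$, so the outputs span $\R^d$. Moreover, the caps with $u=c/\|c\|$ and $\epsilon=\sqrt\delta$ cover the sphere.
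\end{proof}

Thus a codebook of size $\exp(O(d\delta))$ can succeed only if $d\delta=\Omega(\log d)$.

\subsection{Random Gaussian Codebook Scheme}

Let $a_1,\dots,a_n$ be independent standard Gaussian vectors in $\R^d$. The codewords of \cite{zgm} are
\begin{align}
\label{eq:code}
c_i=\frac{a_i}{\sqrt N},\qquad N=\frac d\delta,
\end{align}
and their encoder is recalled in Algorithm~\ref{alg}. It sends $b=\log_2n$ bits.

\begin{algorithm}[tb]
\caption{Gaussian codebook scheme of \cite{zgm}}
\label{alg}
\textbf{Input}: A unit vector $v$ and the shared codebook (\ref{eq:code})
\begin{algorithmic}[1]
\STATE Choose an index $i$ that minimizes $\|v-c_i\|$
\end{algorithmic}
\textbf{Output}: The index $i$, which is decoded as $\Q(v)=c_i$
\end{algorithm}

We begin with one vector and one codeword.

\begin{lemma}
\label{lem:one}
For every unit vector $v$,
\begin{align}
\label{eq:p}
\Pr\big(\|v-c_1\|^2<1-\delta\big)\ \ge\ p:=\tfrac14\,(1-\delta)^{d/2}\,e^{-2\sqrt{d\delta}}.
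\end{align}
\end{lemma}

\begin{proof}
Put $s=\sqrt{d\delta}$ and $\gamma=\sqrt{1-\delta}$, so that $c_1=\frac sd a_1$. In the Gaussian integral over $a_1$, substitute $a_1=sv+\gamma g$, with Jacobian $\gamma^d$. Then $v-c_1=\gamma(\gamma v-\frac sd g)$, and expanding the squares gives
\begin{align*}
\|a_1\|^2=\|g\|^2+2Z,\qquad \|v-c_1\|^2=\gamma^2\Big(1-\frac{2Z}d\Big),
\end{align*}
where $Z=s\gamma\langle v,g\rangle+\frac\delta2(d-\|g\|^2)$. Hence, with $g$ now a standard Gaussian vector,
\begin{align}
\label{eq:exact}
\Pr\big(\|v-c_1\|^2<1-\delta\big)=\gamma^d\,\E\big[e^{-Z}\,\mathbf 1\{Z>0\}\big].
\end{align}

The events $\langle v,g\rangle>0$ and $\|g\|^2\le d$ are independent, since one concerns the direction of $g$ and the other its length. Each has probability at least $\frac12$. (For the second, the density of $\log(\|g\|^2/d)$ is $f(y)\propto e^{d(y-e^y)/2}$, and $f(-y)/f(y)=e^{d(\sinh y-y)}\ge1$ for $y\ge0$.) So $\Pr(Z>0)\ge\frac14$.

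The two terms of $Z$ are orthogonal, by the symmetry $g\mapsto-g$. Thus $\E Z^2=s^2\gamma^2+d\delta^2/2\le s^2$, and
\begin{align*}
\E[Z\mid Z>0]\le\sqrt{\E Z^2/\Pr(Z>0)}\le2s.
\end{align*}
By Jensen's inequality conditional on $Z>0$, the right side of (\ref{eq:exact}) is at least $\gamma^d\cdot\frac14\,e^{-2s}$.
\end{proof}

We can now treat all unit vectors together.

\begin{theorem}
\label{thm:main}
For all $d,n\ge1$ and $\delta\in(0,1)$, with $p$ as in (\ref{eq:p}),
\begin{align}
\label{eq:main}
\Pr(\Q\text{ is not a $\delta$-compressor})\ \le\ (4/p)^d\,e^{-np/2}.
\end{align}
In particular, for $n=\lceil\frac{2d}p\log\frac8p\rceil$ the scheme is a $\delta$-compressor with probability at least $1-2^{-d}$, and
\begin{align}
\label{eq:bits}
b=\frac d2\log_2\frac1{1-\delta}+\log_2d+O\big(1+\sqrt{d\delta}\big).
\end{align}
\end{theorem}

\begin{proof}
Let $P$ be the polytope of all $x\in\R^d$ that satisfy the $n+2d$ linear constraints
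\begin{align*}
2\langle x,c_i\rangle\le\delta+\|c_i\|^2\quad(1\le i\le n),\qquad\quad \pm x_j\le1\quad(1\le j\le d).
\end{align*}
A unit vector $v$ violates the constraint of $c_i$ exactly when $\|v-c_i\|^2<1-\delta$. In that case so does $\lambda v$ for every $\lambda\ge1$, because $\delta+\|c_i\|^2>0$. By Lemma~\ref{lem:one}, any fixed $x$ with $\|x\|\ge1$ therefore violates the constraint of $c_i$ with probability at least $p$.

Suppose that $\Q$ is not a $\delta$-compressor. Then $P$ contains a unit vector. Since $P$ is the convex hull of its vertices, some vertex has norm at least $1$. Every vertex is the unique solution of some $d$ constraints taken with equality. So, for some set $I$ of $d$ constraints, the following event occurs:
\begin{align*}
B_I=\{\text{the equalities in $I$ have a unique solution }x_I,\ \ \|x_I\|\ge1,\ \ x_I\in P\}.
\end{align*}

Fix $I$ and condition on the codewords that appear in it. This determines whether $x_I$ exists and, if so, its value. At least $n-d$ codewords remain. If $\|x_I\|\ge1$, each of them independently excludes $x_I$ from $P$ with probability at least $p$. Hence $\Pr(B_I)\le e^{-p(n-d)}$.

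Finally, sum over $I$. Using $\binom md(p/2)^d\le(1+p/2)^m\le e^{mp/2}$ and $p\le\frac14$, the failure probability is at most
\begin{align*}
\binom{n+2d}{d}e^{-p(n-d)}\ \le\ \Big(\frac{2e^{2p}}p\Big)^de^{-np/2}\ \le\ \Big(\frac4p\Big)^de^{-np/2}.
\end{align*}
For the stated $n$ this is at most $2^{-d}$. Taking the logarithm of $n$ gives (\ref{eq:bits}), since $\log(8/p)=O(1+d\delta)$.
\end{proof}

This already gives $b=O(d\delta)$ with probability $1-o(1)$ whenever $d\delta=\Omega(\log d)$, which is the whole range allowed by Proposition~\ref{prop:lb}. It also gives the explicit probability of \cite{zgm}. That formula involves a constant $t$. The hypotheses on $t$, $\delta$ and $d$ appear in \cite[Appendix A]{zgm}, and we include them in the statement.

\begin{theorem}[{\cite[Theorem 1]{zgm}}]
\label{thm:zgm}
Fix $t>0$, and suppose that $(2+t)^2\delta<t^2$ and $(1+\frac t2)\sqrt{d\delta}\ge1$. For every $K>0$, every $d\ge d_0(t,K)$ and every $n\le e^{Kd\delta}$, the codebook (\ref{eq:code}) gives a $\delta$-compressor with probability at least
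\begin{align*}
P_\delta=1-\exp\left[-\frac{n}{2\sqrt{2\pi}(2+t)\sqrt{d\delta}}\exp\Big(-\frac{(2+t)^2d\delta}8\Big)+\frac{2d}{\sqrt{1-\delta}}\right].
\end{align*}
If $d\delta=\Omega(\log d)$, then $P_\delta\ge1-e^{-d}$ for some $n=\exp(O(d\delta))$, that is, with $b=O(d\delta)$ bits.
\end{theorem}

The comparison of $P_\delta$ with (\ref{eq:main}) is carried out in Appendix~\ref{app}.

\begin{remark}
Let $\delta\to0$ and $d\delta/\log d\to\infty$. Then (\ref{eq:bits}) reads $\log n=(\frac12+o(1))\,d\delta$, which matches Proposition~\ref{prop:lb} including the constant. The larger constant in \cite[Proposition 1]{zgm} comes from using balls of radius $1-\delta$ in place of $\sqrt{1-\delta}$. The order $\Omega(d\delta)$ stated there is unaffected.
\end{remark}

\section{Unbiased $\omega$-Compressors}
\label{sec:unbiased}

The unbiased upper bound needs no further probabilistic argument. We normalize the codewords and apply the convex hull encoder of \cite{vqsgd}, which recovers the rate proved there.

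\begin{corollary}
Let $\omega>1$ and $\delta=1/\omega$, and take $n$ as in Theorem~\ref{thm:main}. With probability at least $1-2^{-d}$, there is an unbiased $\omega$-compressor with outputs among the points $z_i=\sqrt\omega\,c_i/\|c_i\|$. For $d\ge2$ and $\omega$ bounded away from $1$, it uses $O(d/\omega+\log d)$ bits.
\end{corollary}

\begin{proof}
Suppose that the $c_i$ give a $\delta$-compressor. By (\ref{eq:cap}), $\max_i\langle u,z_i\rangle\ge1$ for every unit vector $u$. So no hyperplane strictly separates a unit vector $v$ from the $z_i$, and $v$ is a convex combination $\sum_i\lambda_iz_i$. Output $z_i$ with probability $\lambda_i$. The mean is $v$, and the mean squared error is $\sum_i\lambda_i\|z_i\|^2-1=\omega-1$. The number of bits is given by (\ref{eq:bits}).
\end{proof}

\section{Conclusion}

The optimality of the Gaussian codebook follows from two elementary observations. A change of variables shows that one codeword covers a given unit vector with probability at least roughly $(1-\delta)^{d/2}$. Any failure to cover the sphere is witnessed by a vertex that depends on at most $d$ codewords. Together they prove the theorem of \cite{zgm} in a nonasymptotic form with the sharp leading constant.

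\appendices

\section{Proof of Theorem~\ref{thm:zgm}}
\label{app}

\begin{proof}
Write $s=\sqrt{d\delta}$, $\gamma=\sqrt{1-\delta}$ and $\beta=1+t/2$. Since $\beta s\ge1$,
\begin{align*}
P_\delta=1-e^{2d/\gamma-nq},\qquad\text{where}\quad q=\frac{e^{-\beta^2s^2/2}}{4\sqrt{2\pi}\,\beta s}\le\tfrac14e^{-\beta^2s^2/2}.
\end{align*}
We may assume $nq>2d$, since otherwise $P_\delta\le0$. Then $e^{Ks^2}\ge n>2d$, so $s$ is large when $d$ is large.

The hypothesis on $\delta$ gives $\delta<\sqrt\delta<t/(2+t)=1-1/\beta$. Hence $\log\frac1{1-\delta}\le\frac\delta{1-\delta}\le\beta\delta$, and $p\ge\frac14e^{-\beta s^2/2-2s}$. As $\beta>1$, for $d\ge d_0(t,K)$ we get
\begin{align*}
\frac pq\ \ge\ e^{\beta(\beta-1)s^2/2-2s}\ \ge\ 2+\log16+\frac{\beta s^2}2+2s\ \ge\ 2+\log\frac4p.
\end{align*}
Since $d<nq/2$, the logarithm of the bound (\ref{eq:main}) satisfies
\begin{align*}
d\log\frac4p-\frac{np}2\ \le\ \frac{nq}2\Big(\log\frac4p-\frac pq\Big)\ \le\ -nq.
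\end{align*}
So the scheme succeeds with probability at least $1-e^{-nq}\ge P_\delta$.

For the last assertion, take $n=\lceil3d/(\gamma q)\rceil$. Then $P_\delta\ge1-e^{-d}$. Since $\gamma^2>1/\beta$, we have $\log n=O(d\delta+\log d)=O(d\delta)$.
\end{proof}

\end{document}
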